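# Common Random Numbers Minimize the Error of Ordinal Comparison up to a Constant Factor for Nondegenerate Finite Monotone Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai and Chen showed, under a large deviation assumption, that common random numbers (CRN) maximize the exponential convergence rate of ordinal comparison for monotone systems, among couplings that are independent from one random number to the next. We compare CRN with couplings that adapt to the whole simulation history, and we compare the error probabilities themselves at every horizon $t$. For finite, irreducible, stochastically monotone Markov chains with nondecreasing rewards, no nonanticipating coupling improves on CRN by more than a factor $O(\sqrt t)$. The factor is bounded if the chains coupled by CRN are irreducible, or if the differences of rewards have positive asymptotic variance under CRN. The order $\sqrt t$ is attained in a degenerate example, and the bounded factor cannot be replaced by $1+o(1)$. For general monotone systems, we prove a finite-time inequality with a tie margin. It gives rate optimality at any speed under a tail condition and a continuity condition on CRN alone. It also applies to a class of GI/G/1 queues that includes cases where the large deviation assumption fails.

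**Key Words.** Discrete event dynamic systems, ordinal comparison, common random numbers, adaptive coupling, monotone Markov chains.

## 1. Introduction

Suppose that one of $N$ designs $\theta_1,\dots,\theta_N$ of a discrete event dynamic system must be selected by simulation. The performance measures satisfy $J(\theta_1)>J(\theta_i)$ for $i\ge2$. A run of length $t$ produces estimates $h_i(t)$ of $J(\theta_i)$. The indicator process $I(t)$ is $1$ if $h_1(t)=\max_i h_i(t)$, and $0$ otherwise. The law of each estimate is fixed, but the experimenter chooses the scheme $\pi$ that couples the simulations. The aim is to make

$$p_\pi(t)=\operatorname{Prob}_\pi[I(t)=0]$$

small. A subscript $*$ will denote the scheme of common random numbers (CRN).

Dai (Ref. 1) proved that this probability can decay exponentially. Glasserman and Vakili (Ref. 2) showed that association improves the exponent for Markov chains. The closest result to ours is that of Dai and Chen (Ref. 3, Theorems 5.1 and 6.1): if the estimates are monotone in the random numbers, then CRN gives the largest exponent. Their competing schemes are independent across random numbers, and their Assumption 3.1 imposes a large deviation principle with a convex rate function on every competitor. Their conclusion allows a competitor to beat CRN by any subexponential factor.

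Exact optimality of CRN is known for variances and other submodular costs. See Glasserman and Yao (Ref. 4) and Sixta and Rosenthal (Ref. 5) for nonadaptive couplings, and Refs. 6–7 for adapted couplings. The indicator of an error is not submodular, so these results do not compare error probabilities. Finite-horizon optimality of synchronous coupling can also fail for the coupling times of diffusions (Ref. 8).

Our main result, Theorem 4.1, concerns monotone finite-state designs whose CRN pair chains have a single closed class. These include the stochastically monotone chains of Ref. 3. For all $t$ and all nonanticipating schemes $\pi$, we show that

$$p_*(t)\le C\sqrt t\,p_\pi(t).$$

Outside an explicit degenerate case, we show that

$$p_*(t)\le C\,p_\pi(t).$$

The constant depends only on the designs. The competitor may know the horizon, the distributions, and the identity of the best design. The idea behind the second bound is that, given an error under CRN, the *last* random numbers are usually atypical. The classical comparison inequality remains valid when it is restricted to this event, and the restriction removes the dependence on $t$.

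Section 2 defines the schemes. Section 3 treats general monotone systems and queues, and Section 4 proves the main result. Section 5 shows that its conclusions are sharp. Two combinatorial lemmas are proved in the Appendix. Throughout, $c$ and $C$ denote positive constants that may change from line to line and never depend on $t$ or $\pi$.

## 2. Common Random Numbers and Sequential Schemes

Design $\theta_i$ is driven by an array $u^i=(u^i(a))_{a\in\mathcal K}$ of independent random numbers uniform on $(0,1)$, where $\mathcal K$ is countably infinite. In a generalized semi-Markov process, for example, $a$ specifies an event and one of its clock samples. The estimate $h_i(t)$ is an a.s. finite Borel function of $u^i$. CRN sets $u^1=\dots=u^N$.

**Assumption 2.1.** For all $i$ and $t$, $h_i(t)$ is nondecreasing in each coordinate of $u^i$.

**Definition 2.1.** A scheme is *sequential* if there are a filtration $(\mathcal F_k)_{k\ge0}$ and a random enumeration $\kappa_1,\kappa_2,\dots$ of $\mathcal K$ such that:

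(i) $\kappa_k$ is $\mathcal F_{k-1}$-measurable;

(ii) for each $i$, $u^i(\kappa_k)$ is $\mathcal F_k$-measurable and is uniform given $\mathcal F_{k-1}$.

It is *nonanticipating* if, in addition, $\mathcal K=\{1,2,\dots\}$ indexes time and $\kappa_k=k$.

The joint law of $u^1(\kappa_k),\dots,u^N(\kappa_k)$ may depend on the past in any way, and a different scheme may be used for each horizon. The schemes of Ref. 3 are sequential for every deterministic enumeration.

Let $\omega$ be an array of independent uniform numbers, independent of $\mathcal F_\infty$. Let $u^{i,k}$ agree with $u^i$ at $\kappa_1,\dots,\kappa_k$ and with $\omega$ elsewhere, and put $u^{i,\infty}=u^i$. Thus $k=0$ gives CRN, and $k=\infty$ gives the scheme $\pi$. The next lemma is a form of the classical argument that replaces one random number at a time; compare Refs. 4 and 6.

**Lemma 2.1.** Let $1\in A\subset\{1,\dots,N\}$. For $i\in A$, let $f_i$ be bounded, Borel, and nondecreasing in each coordinate. For a sequential scheme, set

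$$R_k=\max_{i\in A}f_i(u^{i,k})-f_1(u^{1,k}).$$

Let $\mathcal G_k$ be generated by $\mathcal F_{k-1}$ and the coordinates of $\omega$ other than $\kappa_k$. Then

$$E[R_k\mid\mathcal G_k]\ge E[R_{k-1}\mid\mathcal G_k].\tag{1}$$

Moreover, each $u^i$ has the law of $\omega$, and $E[R_\infty]\ge E[R_0]$.

**Proof.** Let $\varphi_i$ be nondecreasing, and let $U_i$ and $U$ be uniform. The sets $\{\varphi_i>x\}$ are nested, so

$$\operatorname{Prob}[\max_i\varphi_i(U_i)>x]\ge\max_i\operatorname{Prob}[\varphi_i(U)>x]=\operatorname{Prob}[\max_i\varphi_i(U)>x].$$

Given $\mathcal G_k$, the arrays $u^{i,k}$ and $u^{i,k-1}$ are known and equal off $\kappa_k$. At $\kappa_k$, they contain the conditionally uniform numbers $u^i(\kappa_k)$ and $\omega(\kappa_k)$. Integrating over $x$ gives (1), since the term $f_1$ has the same conditional mean on both sides.

The same conditioning shows that the law of $u^{i,k}$ does not depend on $k<\infty$. Each coordinate is eventually equal to that of $u^i$, so $u^i$ has this law too. Approximating $f_i$ in $L^1$ by bounded functions of finitely many coordinates gives $f_i(u^{i,k})\to f_i(u^i)$ in $L^1$. Hence $E[R_k]\uparrow E[R_\infty]$. □

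## 3. Maximization of the Convergence Rate

For $\delta\ge0$ and $K>0$, define

$$p_*(t,\delta)=\operatorname{Prob}_*[\max_i h_i(t)>h_1(t)+\delta],$$

$$\epsilon(t,K)=\operatorname{Prob}[h_1(t)<-K]+\sum_{i\ge2}\operatorname{Prob}[h_i(t)>K].$$

The second quantity does not depend on the scheme.

**Theorem 3.1.** Under Assumption 2.1, every sequential scheme satisfies

$$p_*(t,\delta)\le(2K/\delta)\,p_\pi(t)+\epsilon(t,K),\qquad t,\delta,K>0.\tag{2}$$

**Proof.** Apply Lemma 2.1 to all the estimates, truncated to $[-K,K]$. Since $R_\infty$ vanishes unless $I(t)=0$, we have $E[R_\infty]\le2Kp_\pi(t)$. On the other hand, $R_0>\delta$ with probability at least $p_*(t,\delta)-\epsilon(t,K)$. □

For a speed $a_t\to\infty$, put

$$r(\pi)=\liminf_{t\to\infty}\frac{-\log p_\pi(t)}{a_t},\qquad r_*(\delta)=\liminf_{t\to\infty}\frac{-\log p_*(t,\delta)}{a_t}.$$

**Corollary 3.1.** Let Assumption 2.1 hold. Suppose that there are $K_t\ge1$ with $\log K_t=o(a_t)$ and $a_t^{-1}\log\epsilon(t,K_t)\to-\infty$. Then $r(\pi)\le r_*(0+)$ for every sequential scheme. In particular, CRN maximizes the rate if $r_*(0+)=r_*(0)$.

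**Proof.** Take logarithms in (2) with $K=K_t$. Let $t\to\infty$, and then $\delta\downarrow0$. □

**Remark 3.1.** For $a_t=t$, these conditions follow from those used in Ref. 3. Applied to independent sampling, Assumption 3.1 there gives

$$E[e^{sth_i(t)}]\,E[e^{-sth_1(t)}]\le e^{Ct}$$

for some $s>0$ and all large $t$. Consistency bounds each factor below by $e^{-Ct}$. Thus each factor is at most exponential in $t$, and $K_t=t$ works. The large deviation principle for CRN, together with condition (5) of Ref. 3, gives $r_*(0+)=r_*(0)$.

The continuity condition cannot simply be dropped. With two streams $u,v$ and integer $t$, take

$$t\,h_1(t)=\sum_{k\le t}1\{u^1(k)>1/2\}+v^1(t)/2,\qquad t\,h_2(t)=(v^2(t)+e^{-t})/2.$$

Then $p_*(t)=2^{-t}$, whereas $v^2(k)=v^1(k)-e^{-k}\pmod 1$ gives $p_\pi(t)=(2e)^{-t}$.

**Case of GI/G/1 Queues.** Let each design be an initially empty FCFS queue. Let $-h_i(t)$ be the time average over $[0,t]$ of the number of customers in the system. The $n$th interarrival and service times are generated by inversion as $A_i(u_n)$ and $B_i(v_n)$, with $A_i$ nondecreasing and $B_i$ nonincreasing. If $\tau_n^i$ is the $n$th arrival epoch, then

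$$W^i_1=0,\qquad W^i_{n+1}=(W_n^i+B_i(v_n)-A_i(u_{n+1}))^+,$$

$$-t\,h_i(t)=\sum_n\min\{W_n^i+B_i(v_n),\,(t-\tau_n^i)^+\}.$$

These formulas give Assumption 2.1.

**Theorem 3.2.** Suppose that, in each design, the interarrival times are positive and unbounded, the interarrival and service times have a finite exponential moment, and the mean service time is less than the mean interarrival time. Suppose also that $B_1-B_i$ is not a.e. constant for any $i\ge2$. Then every sequential scheme satisfies

$$p_*(t)\le Ct^3p_\pi(t)+Ce^{-ct},\qquad t\ge1.$$

Hence CRN maximizes the rate at every speed with $\log t=o(a_t)$ and $a_t=o(t)$.

**Proof.** Fix $i\ge2$, work under CRN, and put $D=t(h_i(t)-h_1(t))$. Choose sets $V_0,V_1\subset(0,1)$ of positive measure and numbers $\delta,M>0$ such that $B_1,B_i\le M$ on $V_0\cup V_1$ and

$$\inf_{V_1}(B_1-B_i)\ge\sup_{V_0}(B_1-B_i)+\delta.$$

Call customer $n$ *isolated* if $W_n^1=W_n^i=0$, $v_n\in V_0$, and the next interarrival time exceeds $M$ in both designs.

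For small $s>0$, the variable $\Psi_n=e^{sW_n^1}+e^{sW_n^i}$ satisfies

$$E[\Psi_{n+1}\mid W_n^1,W_n^i]\le\rho\Psi_n+2,\qquad \rho<1.$$

From any bounded set, the pair of waiting times moves to $(0,0)$ in one step with probability bounded below. By the geometric drift criterion (Ref. 9, Chapter 15), the return time to $(0,0)$ has an exponential moment. Excursions from $(0,0)$ are i.i.d., and each begins with an isolated customer with a fixed positive probability. Thus the index of the first isolated customer has an exponential tail.

Take $\gamma>0$ small, and apply the Chernoff bound to the arrival epochs. Outside an event of probability $Ce^{-ct}$, some $n\le\gamma t$ is isolated and satisfies $\tau_{n+1}^1,\tau_{n+1}^i\le t$. Let $E_n$ be the event that $n$ has these properties and $D>0$.

Replace $v_n$ by an independent uniform number $v'$. This preserves the law of the input. On $E_n\cap\{v'\in V_1\}$, only the sojourn times of customer $n$ change, and $D$ increases by at least $\delta$. Hence $|V_1|\operatorname{Prob}_*[E_n]\le\operatorname{Prob}_*[D>\delta]$. Summing over $n$ and $i$, with the smallest of the numbers $\delta$, gives

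$$p_*(t)\le Ct\,p_*(t,\delta/t)+Ce^{-ct}.$$

Finally, $h_i(t)\le0$, and $-h_1(t)$ is at most the number of arrivals by time $t$. So $\epsilon(t,K_0t)\le Ce^{-ct}$ for a large constant $K_0$. Apply (2) with $K=K_0t$ and margin $\delta/t$. □

**Remark 3.2.** Theorem 3.2 covers Example 5.1 of Ref. 3, which has Poisson arrivals with rates $\lambda_i$ and Weibull service times. Assumption 3.1 of that paper fails for this example. To see this, sample independently and consider the event that design $i$ has no arrivals by time $t$ while the first service time of design 1 exceeds $t$. It gives

$$E[e^{st(h_i(t)-h_1(t))}]\ge e^{-\lambda_it}\operatorname{Prob}[B_1(v_1)>t]\exp\Big(\lambda_1\int_0^t(e^{sx}-1)\,dx\Big).$$

The right side grows faster than any exponential, for every $s>0$. The speed $\sqrt t$, which governs upper deviations of the empirical mean of an M/M/1 queue (Ref. 10), is included in Theorem 3.2.

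## 4. Comparing Designs of Markov Chains

### 4.1. Main Result

Time is now discrete, and

$$X_k^i=F_i(X_{k-1}^i,u^i(k)),\qquad h_i(t)=\frac1t\sum_{k=1}^t g_i(X_{k-1}^i,u^i(k)).$$

**Assumption 4.1.**

(i) Each state space $\mathcal X_i$ is finite, and $X_0^i$ is deterministic. For each $x$, the functions $F_i(x,\cdot)$ and $g_i(x,\cdot)$ are step functions with finitely many steps.

(ii) For each $i\ge2$, the *pair chain* $(X_k^1,X_k^i)$ generated by CRN on $\mathcal X_1\times\mathcal X_i$ has exactly one closed communicating class.

By (ii), each individual chain also has only one closed class. We take $J(\theta_i)$ to be its stationary mean reward. Put

$$\sigma_i^2=\lim_{t\to\infty}t\operatorname{Var}_*[h_i(t)-h_1(t)].$$

**Definition 4.1.** A design $\theta_i$, $i\ge2$, is *exceptional* if $\sigma_i=0$ and the time at which its pair chain enters the closed class is an unbounded random variable.

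**Theorem 4.1.** Under Assumptions 2.1 and 4.1, there is a constant $C$ such that, for all $t\ge1$ and all nonanticipating schemes $\pi$:

(i) $p_*(t)\le C\sqrt t\,p_\pi(t)$;

(ii) if no design is exceptional, then $p_*(t)\le C\,p_\pi(t)$.

The theorem applies under the hypotheses of Theorem 6.1 of Ref. 3.

**Corollary 4.1.** Let each design be an irreducible, stochastically monotone chain on a finite subset of $\mathbb R$, with any initial law, generated by inversion. Let $h_i(t)=t^{-1}\sum_{k=1}^tL_i(X_k^i)$, with $L_i$ nondecreasing. Then the bound in (i) holds. The bound in (ii) holds if, for each $i\ge2$, at least one of the following is true: $\sigma_i>0$; the pair chain is irreducible; both chains start in their least states.

**Proof.** A random initial state is generated by one extra step, with zero reward, from an added starting state. On the original states, the inversion map $F_i(x,u)$ is nondecreasing in both arguments. This gives Assumption 2.1.

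For $u$ near zero, $F_i(x,u)$ is the least state $m_i(x)$ accessible from $x$ in one step, and $m_i$ is nondecreasing. If $x$ is not the least state, then $m_i(x)<x$, since otherwise $\{y\ge x\}$ would be closed. By monotonicity, $m_i$ fixes the least state. A run of small random numbers therefore leads from every pair of states to the pair of least states. Hence the closed class is unique and contains this pair. □

### 4.2. Errors under CRN

Fix $i\ge2$, and set

$$S_0=0,\qquad S_k=k(h_i(k)-h_1(k)),\qquad\Delta=J(\theta_1)-J(\theta_i)>0.$$

Let $q=|\mathcal X_1||\mathcal X_i|$. The Poisson equation is solvable for a finite chain with one closed class. Solving it separately for the two designs gives, under any nonanticipating scheme and from any pair of initial states,

$$S_k=-k\Delta+M_k+O_k,\tag{3}$$

where $M$ is an $(\mathcal F_k)$-martingale with $M_0=0$, and

$$|S_k-S_{k-1}|\le b,\qquad|M_k-M_{k-1}|\le b,\qquad|O_k|\le b.$$

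The constant $b$ depends only on the designs. Under CRN, $\sigma_i^2$ is the stationary second moment of the increments of $M$. By Azuma's inequality, from any initial pair,

$$\operatorname{Prob}_*[S_m>(\eta-\Delta)m]\le e^{-\eta^2m/(8b^2)}\qquad\text{if }\eta m\ge2b.\tag{4}$$

The next two lemmas are proved in the Appendix. The first shows that near ties do not account for almost all errors. The second shows that lowering a rarely exceeded threshold raises the probability of exceeding it.

**Lemma 4.1.** There are $\delta,c_1>0$ such that, for all $t$,

$$\operatorname{Prob}_*[S_t\ge\delta]\ge c_1\operatorname{Prob}_*[S_t>0].$$

**Lemma 4.2.** There is $c_2>0$ such that, for all integers $1\le l\le n$ and all real $a$ with $\operatorname{Prob}_*[S_n>a]>0$,

$$\operatorname{Prob}_*[S_n>a-2bl]\ge c_2\operatorname{Prob}_*[S_n>a]^{\,1-l/(2n)}.$$

We deduce that few errors come from a large lead built up well before the horizon.

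**Lemma 4.3.** If $\sigma_i>0$, there are $\eta\in(0,\Delta/2]$ and $m_1$ such that

$$\operatorname{Prob}_*[S_{t-m}>(\Delta-\eta)m]\le Ce^{-cm}\operatorname{Prob}_*[S_t>0],\qquad m_1\le m\le t.$$

**Proof.** By the central limit theorem for finite chains, there is $p_0\in(0,1)$ such that

$$\operatorname{Prob}_*[S_k+k\Delta\ge3\sqrt k]\ge p_0\tag{5}$$

for every initial pair and all large $k$. Put $\beta=\Delta^2/(8b^2)$. Fix $k$ so large that (5) holds and $\eta=k^{-1/2}$ satisfies

$$\eta\le\Delta/2,\qquad\eta\log(1/p_0)\le\beta/(8b).$$

Suppose that the event in (5) occurs in each of the first $\lfloor m/k\rfloor$ blocks of length $k$. Then, for large $m$,

$$S_m+m\Delta\ge3\eta m-3\sqrt k-bk\ge2\eta m.$$

By the Markov property, from every initial pair,

$$\operatorname{Prob}_*[S_m\ge-(\Delta-2\eta)m]\ge p_0^{\eta^2m}\ge e^{-\beta\eta m/(8b)}.\tag{6}$$

Let $n=t-m$ and $x=\operatorname{Prob}_*[S_n>(\Delta-\eta)m]$. We may assume $x>0$, which forces $n>\Delta m/(2b)$. For large $m$, (4) then gives

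$$x\le\operatorname{Prob}_*[S_n>0]\le e^{-\beta n},$$

and $l=\lfloor\eta m/(2b)\rfloor$ lies between $1$ and $n$. By Lemma 4.2,

$$\operatorname{Prob}_*[S_n>(\Delta-2\eta)m]\ge c_2\,x\,e^{\beta l/2}\ge c\,x\,e^{\beta\eta m/(4b)}.$$

Applying (6) to the last $m$ steps yields $\operatorname{Prob}_*[S_t>0]\ge c\,x\,e^{\beta\eta m/(8b)}$. □

### 4.3. Errors under an Arbitrary Scheme

Write $S_k^*$ for the value of $S_k$ when both designs are driven by $\omega$.

**Lemma 4.4.** Let $G_0\supset G_1\supset\dots\supset G_t$ be events such that $G_m$ is determined by $\omega(t-m+1),\dots,\omega(t)$. Then every nonanticipating scheme satisfies

$$E[(S_t^*)^+1_{G_t}]\le2b\max_{0\le m\le t}\{(m+1)\operatorname{Prob}[G_m]\}\;\operatorname{Prob}_\pi[S_t>0].$$

**Proof.** Use Lemma 2.1 with $A=\{1,i\}$ and $f_j=t\,h_j(t)$. Then $R_k$ is the positive part of the final difference when $\pi$ is used for $k$ steps and CRN afterward. Define

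$$Z_k=E[R_k1_{G_{t-k}}\mid\mathcal F_k],\qquad 0\le k\le t.$$

The event $G_{t-k}$ belongs to $\mathcal G_k$ and contains $G_{t-k+1}$. Since $R_{k-1}\ge0$, (1) gives

$$E[Z_k\mid\mathcal F_{k-1}]\ge E[R_{k-1}1_{G_{t-k}}\mid\mathcal F_{k-1}]\ge Z_{k-1}.$$

Thus $Z$ is a submartingale, with $Z_0=E[(S_t^*)^+1_{G_t}]$.

Let $\tau$ be the first $k\le t$ such that $S_k>b(t-k)$, with $\tau=\infty$ if there is none. Then $\tau\ge1$, and $\tau\le t$ exactly when $S_t>0$. On $\{\tau=k\}$,

$$S_k\le S_{k-1}+b\le b(t-k+2),$$

and so $R_k\le2b(t-k+1)$. As $\omega$ is independent of $\mathcal F_k$, on this event we have

$$Z_k\le2b(t-k+1)\operatorname{Prob}[G_{t-k}].$$

On $\{\tau=\infty\}$, we have $Z_t=0$. The lemma follows from $Z_0\le E[Z_{\tau\wedge t}]$. □

**Proof of Theorem 4.1.** The probability $p_*(t)$ is at most the sum over $i\ge2$ of the probabilities $\operatorname{Prob}_*[S_t>0]$. For each $i$, $\operatorname{Prob}_\pi[S_t>0]\le p_\pi(t)$. It is therefore enough to prove the bounds for one pair of designs.

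(i) Let $Y_k=E_\pi[S_t\mid\mathcal F_k]$ and $\lambda=2b\sqrt t$. By (3),

$$Y_0\le b,\qquad|Y_k-Y_{k-1}|\le3b,\qquad\operatorname{Var}_\pi[S_t\mid\mathcal F_k]\le\lambda^2.$$

Let $\nu$ be the first $k\le t$ with $Y_k\ge\lambda$. On $\{\nu=k\}$, Cantelli's inequality gives $\operatorname{Prob}_\pi[S_t>0\mid\mathcal F_k]\ge1/2$, while

$$E_\pi[S_t^+\mid\mathcal F_k]\le Y_k+\lambda\le2\lambda+3b.$$

If there is no such $k$, then $S_t=Y_t<\lambda$. Combining the cases gives

$$E_\pi[S_t^+]\le(4\lambda+6b)\operatorname{Prob}_\pi[S_t>0].$$

By Lemmas 4.1 and 2.1,

$$c_1\delta\operatorname{Prob}_*[S_t>0]\le E_*[S_t^+]\le E_\pi[S_t^+]\le14b\sqrt t\,\operatorname{Prob}_\pi[S_t>0].\tag{7}$$

(ii) Suppose first that $\sigma_i=0$. Under CRN, $M$ is constant once the pair chain enters its closed class. Since the design is not exceptional, the entrance time is bounded. By (3), $\operatorname{Prob}_*[S_t>0]=0$ for all large $t$, and (7) handles the remaining values of $t$.

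Now let $\sigma_i>0$. Take $\eta$ and $m_1$ from Lemma 4.3, and let $m_0\ge\max\{m_1,2b/\eta\}$. Call a string of $j$ random numbers *high* if, used as common input from at least one initial pair, it produces $S_j>(\eta-\Delta)j$. Let $G_m$ be the event that $(\omega(t-j+1),\dots,\omega(t))$ is high for every $j$ with $m_0\le j\le m$. These events satisfy the conditions of Lemma 4.4. By (4),

$$\operatorname{Prob}[G_m]\le q\,e^{-\eta^2m/(8b^2)},\qquad m\ge m_0.$$

So, for fixed $m_0$, the quantity $(m+1)\operatorname{Prob}[G_m]$ is bounded uniformly in $m$ and $t$.

If $S_t^*>0$ and $G_t$ fails, then for some $j\in[m_0,t]$ the last $j$ steps contribute at most $(\eta-\Delta)j$. Hence $S_{t-j}^*>(\Delta-\eta)j$. Lemma 4.3 gives

$$\operatorname{Prob}[S_t^*>0,\ G_t^c]\le C\sum_{j\ge m_0}e^{-cj}\operatorname{Prob}_*[S_t>0],$$

where $c$ and $C$ do not depend on $m_0$. Fix $m_0$ so that the coefficient on the right is at most $c_1/2$. By Lemma 4.1,

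$$E[(S_t^*)^+1_{G_t}]\ge\delta\operatorname{Prob}[S_t^*\ge\delta,\ G_t]\ge(c_1\delta/2)\operatorname{Prob}_*[S_t>0].$$

Lemma 4.4 completes the proof. □

## 5. Sharpness of the Comparison

**Example 5.1.** The factor $\sqrt t$ can occur. Let both designs have states $\{0,1\}$. The next state is $0$ if $u\le1/4$, is $1$ if $u>3/4$, and is unchanged otherwise. This chain is irreducible and stochastically monotone. Take

$$X_0^1=0,\qquad X_0^2=1,\qquad L_1(x)=x,\qquad L_2(x)=x-1/2,\qquad t=2r.$$

With $Q_k=\sum_{j=1}^k(X_j^2-X_j^1)$, an error means $Q_t>r$. Under CRN, the chains merge at time $T+1$, where $\operatorname{Prob}[T=j]=2^{-j-1}$ for $j\ge0$. Hence $p_*(t)=2^{-r-1}$.

Let $\pi$ set $u^2(k)=1-u^1(k)$ when $X_{k-1}^1=X_{k-1}^2$ and $Q_{k-1}>r$, and use CRN otherwise. Condition on $T=r+j$, with $1\le j\le r/2$. At the successive times when the states agree, $Q$ performs a symmetric integer random walk until it is at most $r$. After that, it is constant. A step $\xi$ of this walk has

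$$\operatorname{Prob}[\xi=0]=1/2,\qquad\operatorname{Prob}[\xi=n]=\operatorname{Prob}[\xi=-n]=2^{-n-2},\quad n\ge1.$$

The step takes time $1+|\xi|$, which has mean $2$.

At least $r/2-1$ units of time remain after the merger. By Chebyshev's inequality, $\lfloor r/8\rfloor$ steps of the walk fit into this time except with probability $C/r$. For a centered walk with finite positive variance, the first strict descending ladder epoch exceeds $n$ with probability $O(n^{-1/2})$ (Ref. 11, Section XII.7). Since $j$ ladder epochs suffice to descend by $j$, the conditional error probability is at most $Cj^{3/2}/\sqrt r$. Therefore

$$p_\pi(t)\le\sum_{j\ge1}2^{-r-j-1}\frac{Cj^{3/2}}{\sqrt r}+2^{-3r/2}\le\frac{C\,p_*(t)}{\sqrt t}.$$

Thus the order in Theorem 4.1(i) is exact, and exceptional designs cannot in general be admitted in (ii).

**Example 5.2.** The constant in (ii) cannot be replaced by $1+o(1)$. Take i.i.d. rewards

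$$g_1(u)=1+2\cdot1\{u>3/4\},\qquad g_2(u)=2\cdot1\{u>1/2\}.$$

Under CRN, $S$ moves by $+1$ with probability $1/4$ and by $-1$ otherwise. As $t\to\infty$ through odd values, the binomial formula gives

$$p_*(t)\sim\tfrac32\operatorname{Prob}_*[S_t=1],\qquad\operatorname{Prob}_*[S_{t-1}=2]\sim\tfrac23\operatorname{Prob}_*[S_t=1].$$

If $S_{t-1}=2$, CRN is certain to err. In this case only, use antithetic numbers at the last step. The increment is then $-3$ with probability $1/4$, which avoids the error. Hence $p_\pi(t)/p_*(t)\to8/9$.

The same designs show that the competitors must be restricted. Two consecutive rewards of design 1 always sum to at least $2$, and they sum to at least $4$ with probability $7/16$. Those of design 2 sum to $4$ with probability $1/4$, and otherwise to at most $2$. Blocks of two steps can therefore be coupled so that design 2 never wins a block. If such correlation across time indices is allowed, the error probability is zero for even $t$. This use of stochastic domination between convolution powers follows Aubrun and Nechita (Ref. 12, Example 1.4).

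## 6. Appendix: Two Lemmas on Finite Chains

Partition $(0,1)$, ignoring endpoints, into finitely many intervals on which all the step functions of the two designs are constant. Call these intervals *letters*. Under CRN, the input is a word of i.i.d. letters. The pair chain is a walk on a directed multigraph with $q$ vertices and one outgoing edge per letter at each vertex. An edge $e$ has a probability $p_e>0$ and a weight in $[-b,b]$. The total weight of the first $n$ edges is $S_n$.

**Proof of Lemma 4.1.** The *type* $m=(m_e)$ of a walk of length $t$ records how often it uses each edge. Given the initial vertex, the type determines the weight and the terminal vertex.

We use the last-exit formula for counting walks, which is a form of the BEST theorem and of Whittle's formula (Refs. 13–14). Suppose that $m$ is balanced: the out-degree minus the in-degree equals the indicator of the initial vertex minus that of the terminal vertex. If its support contains the initial vertex, then

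$$\operatorname{Prob}_*[\text{type }m]=\prod_ep_e^{m_e}\sum_T\prod_z\operatorname{Mult}\big((m_e-1\{e\in T\})_{e\text{ leaving }z}\big).\tag{8}$$

Here $\operatorname{Mult}$ is the multinomial coefficient, and $T$ ranges over the spanning trees of the support of $m$ directed toward the terminal vertex.

By erasing cycles as they form, we decompose each type into a path with fewer than $q$ edges and a collection of simple cycles. Fix one decomposition for each type. Let $w$ be the least positive weight of a simple cycle, with $w=1$ if there is none.

Suppose that a type has positive weight and its decomposition has no positive cycle. Then the number of strictly negative cycles in it is bounded. The weights of all such types therefore lie in a finite set independent of $t$.

Now consider a type of weight in $(0,1)$ whose decomposition has a positive cycle $\gamma_+$. Let $n_+$ and $n_-$ count its positive and nonpositive cycles. Then

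$$n_++n_-\ge(t-q)/q,\qquad wn_+\le1+qb(n_-+1).$$

There are finitely many simple cycles. Hence there are constants $c'>0$ and $t_0$ such that, for $t\ge t_0$, some nonpositive cycle $\gamma_-$ occurs at least $c't\ge2q+2$ times. Identify cycles with their edge-count vectors, and put

$$m'=m+|\gamma_-|\,\gamma_+-|\gamma_+|\,\gamma_-,$$

where $|\gamma|$ is the length of $\gamma$. The vector $m'$ has the same length, support, and degree balance as $m$. Its weight is at least $w$.

Compare (8) for $m$ and $m'$. The trees are the same. Pass from $m$ to $m'$ by at most $q^2$ unit decreases, followed by as many unit increases. A decrease multiplies one multinomial coefficient by the ratio of an entry to the total, which is at least $c'/2$. An increase does not reduce the coefficient. The factor $\prod_ep_e^{m_e}$ is multiplied by at least $(\min_ep_e)^{q^2}$. Thus

$$\operatorname{Prob}_*[\text{type }m']\ge c\operatorname{Prob}_*[\text{type }m].$$

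The map $m\mapsto m'$ has bounded multiplicity, since $m'$ and the two cycles determine $m$.

Choose $\delta\in(0,\min\{1,w\})$ below every element of the finite set above, and below every positive value of $S_t$ with $t<t_0$. The map is then defined on every type of weight in $(0,\delta)$. Summing over these types gives

$$\operatorname{Prob}_*[0<S_t<\delta]\le C\operatorname{Prob}_*[S_t\ge\delta].\qquad\square$$

**Proof of Lemma 4.2.** Let $E$ be the set of words of length $n$ with weight greater than $a$. Split the positions into $r=\lceil n/l\rceil\le2n/l$ consecutive blocks of length at most $l$. Let $E_j$ be the projection of $E$ that forgets block $j$. The Loomis–Whitney inequality for product probability measures (Ref. 15) states that

$$\operatorname{Prob}[E]^{r-1}\le\prod_{j=1}^r\operatorname{Prob}[E_j].$$

So, for some $j$,

$$\operatorname{Prob}[E_j]\ge\operatorname{Prob}[E]^{1-1/r}\ge\operatorname{Prob}[E]^{1-l/(2n)}.$$

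Let $d\le l$ be the length of this block.

An element of $E_j$ is a pair $(\alpha,\beta)$ consisting of a prefix and a suffix. For each pair, choose a middle word $x$ with $\alpha x\beta\in E$. Then choose a shortest word $y$, possibly empty, that leads from the vertex reached by $\alpha$ to the vertex reached by $\alpha x$. We have $|y|\le\min\{d,q\}$. There are boundedly many such words. Hence a single $y$ is chosen on a subset $E'\subset E_j$ with $\operatorname{Prob}[E']\ge c\operatorname{Prob}[E_j]$.

For $(\alpha,\beta)\in E'$ and any word $v$ of length $d-|y|$, form the word $\alpha y\beta v$. It has length $n$. The parts $\alpha$ and $\beta$ follow the same edges as in $\alpha x\beta$, so its weight exceeds $a-2bl$. These words are distinct, and their total probability is

$$\operatorname{Prob}[E']\operatorname{Prob}[y]\ge c\,(\min_ep_e)^q\operatorname{Prob}[E_j].\qquad\square$$
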